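\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\SA}{\mathcal{S}^A}
\newcommand{\SE}{\mathcal{S}^E}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{A Short and Elementary Consistency Proof for the UCTS Uplift Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uplift modeling uses a randomized experiment to learn which treatment suits which subject. Zhao, Fang and Simchi-Levi proposed a tree ensemble for this task, UCTS, together with a theorem that it is $L^2$ consistent. We give a short, self-contained proof of that theorem. The main step is that a balanced split shortens, on average, the cell of a randomly chosen \emph{training} point, wherever the data lie. A fixed grid carries this over to a test point, and the noise is controlled by counting leaves. No tail inequality, VC theory or lower bound on leaf volume is used. The proof also weakens the requirement on the node size $k$ from $k/\ln n\to\infty$ to $k\to\infty$.
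\end{abstract}

\section{Introduction}\label{sec:intro}

A retailer with several coupons would like to send each customer the one that brings in the most revenue. It can hand out the coupons at random for a while and record the features and spending of each recipient. Every record then shows the outcome of one coupon only, so no record says which coupon was best. Learning an assignment rule from such data is the problem of \textbf{Uplift Modeling}.

Zhao, Fang and Simchi-Levi approached it with a tree ensemble called Contextual Treatment Selection \cite{CTS}. Their later variant, Unbiased Contextual Treatment Selection (UCTS) \cite{ZFS}, grows each tree on one part of the data and estimates the leaf responses on the other. The main theorem of \cite{ZFS} says that UCTS is $L^2$ consistent when the node size $k$ and the sample size $n$ satisfy $k/n\to0$ and $k/\ln n\to\infty$.

The crux of such a theorem is that the leaves must shrink, although the splits are balanced in sample counts and not in length. The usual route is that of Meinshausen \cite{Mei} and Wager and Athey \cite{WA}. One follows a test point down the tree, shows that each coordinate is split many times with high probability, and converts sample fractions into lengths. In \cite{WA} the conversion rests on a uniform concentration theorem for rectangles \cite{WW}. Related analyses treat quantile forests \cite{Sco} and forests with balanced split directions \cite{ZJB}.

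Two recent papers revisit the subject and obtain pointwise and uniform results, which we do not pursue. Bettinger, Portier and Saumard \cite{BPS} build on VC deviation bounds. Bladt and Lemvig \cite{BL}, who are closest to us in aim, give elementary proofs for honest trees. Their treatment of regular trees adds a covariate-wise balance condition (Corollary~2.18) that UCTS does not impose, and their node-size criterion (Proposition~2.10) needs $k$ at least of order $\sqrt{n\ln n}$.

The argument in \cite{ZFS} takes the usual route, with repeated use of Hoeffding's inequality, and it needs repair in two places. Lemmas~2 and~3 there treat the number of examples in a node as binomial, although the node was chosen using those examples. Also, the lower bound $k/(\rho n)-\sqrt{\ln n/(\rho n)}$ used for the volume of a leaf, where $\rho$ is the fraction of data that grows the tree, is positive only if $k>\sqrt{\rho n\ln n}$.

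We avoid both steps by following a random \emph{training} point down the tree. Suppose a side of its cell is cut into lengths $a$ and $b$, and each child receives at least a fraction $\alpha$ of the points. Then the expected new length is at most
\[
(1-\alpha)a+(1-\alpha)b .
\]
This holds for any configuration of points, so there is nothing to convert and no splits need to be counted. We pass to a test point only once, at a depth shallow enough for a fixed grid to do the job. For the noise, we need only that there are at most $n/k$ leaves. The only sampling estimate in the proof is the variance of an average.

The ingredients have precedents, and our contribution is to combine them into a short proof for balanced splits that may depend on the responses. Shrinking cells by quantile cuts goes back to Gordon and Olshen \cite{GO}. Side lengths are summed over cells in the analysis of median trees \cite[Ch.~20]{DGL}, and sample-weighted diameters are tracked level by level for random projection trees \cite{DF,Kpo}. Our grid is the textbook device for proving Glivenko--Cantelli theorems. Bounding variance by the number of cells is standard \cite[Ch.~4]{GKKW}, and the symmetry argument we use for it follows \cite{BDL}.

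Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:theory} states three lemmas and the theorem, and Section~\ref{sec:con} concludes. The appendices contain the complete proofs, which use no result from the works cited above.

\subsection{Notations}
\begin{itemize}
\item $\X\in[0,1]^d$ is the feature vector and $Y$ is the response. Larger responses are preferred.
\item $T\in\{1,\dots,K\}$ is the treatment. The experiment is randomized: $T$ is independent of $\X$, and $p_t=\mathbb{P}\{T=t\}>0$ for all $t$.
\item $\mu(\x,t)=\E[Y\mid\X=\x,T=t]$, and $h^*(\x)$ is a treatment maximizing $\mu(\x,\cdot)$.
\item $\diam_j(L)$ is the length of a rectangle $L$ in coordinate $j$, and $\diam(L)$ is its Euclidean diameter.
\end{itemize}
The training set consists of $n$ independent copies of $(\X,T,Y)$. Below, $\X$ stands for a test point independent of everything else.

\section{Algorithm}\label{sec:alg}

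We recall UCTS from \cite{ZFS}, writing $\rho,\pi\in(0,1)$, $\alpha\in(0,\frac12)$ and $l$ for its parameters $\mathtt{rho}$, $\mathtt{pi}$, $\mathtt{alpha}$ and $\mathtt{min\_split}$. The node size is $k=\alpha l$.

Each tree starts by dividing the training set at random, looking at the treatment labels only. The approximation set $\SA$ receives $m=\mathrm{round}(\rho n)$ examples, namely a fraction $\rho$ of each treatment group up to rounding. The remaining examples form the estimation set $\SE$.

\subsection{Splitting Criteria}
Every node draws its own candidate coordinates, independently of all else. With probability $\pi$ it draws one coordinate uniformly, and otherwise it draws $\mathtt{mtry}$ of them. A split into $\{x_j\le c\}$ and $\{x_j>c\}$ is \emph{$\alpha$-regular} if each child gets at least a fraction $\alpha$ of the node's examples from $\SA$. Among the $\alpha$-regular splits on the candidate coordinates, the one with the highest score is performed.\footnote{The algorithm presupposes that $\alpha$-regular splits exist. For continuous features the median split almost surely qualifies once $(1-2\alpha)l\ge1$. For fixed $\alpha$ and $k\to\infty$ this holds for all large $n$.}

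The score in \cite{ZFS} is an estimated gain in expected response. Its form plays no role here. It may be any measurable function of $\SA$, the split, and the path from the root to the node.

\subsection{Termination Rules}
A node is left unsplit exactly when it holds fewer than $l$ examples from $\SA$ of every treatment.

\subsection{Leaf Response Estimation}
Let $L(\x)$ be the leaf containing $\x$. The prediction $\hat\mu(\x,t)$ of the tree is the mean response of the examples in $\SE$ that lie in $L(\x)$ and have treatment $t$. If there are none, the value is inherited from the nearest ancestor that has some. If even the root has none, we set it to $0$.

\subsection{Prediction}
The forest prediction $\mu_n(\x,t)$ is the average over $B$ trees, each grown with fresh randomness. The rule $h_n(\x)$ selects a treatment maximizing $\mu_n(\x,\cdot)$, with ties broken at random.

\section{Consistency Analysis}\label{sec:theory}

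\subsection{Consistency of Uplift Algorithms}

\begin{definition}[\cite{ZFS}]
The rule $h_n$ is $L^2$ \textbf{consistent} if
\[
R_n=\E\big[\mu(\X,h^*(\X))-\mu(\X,h_n(\X))\big]^2\longrightarrow0 .
\]
Here $\E[\,\cdot\,]^2$ is the mean square over the test point, the training set and the randomness of the algorithm.
\end{definition}

As in \cite{ZFS}, it is enough to study the regression error of one tree.

\begin{lemma}\label{lem:reduce}
For every number of trees $B$,
\[
R_n\le2\sum_{t=1}^K\E\big[\hat\mu(\X,t)-\mu(\X,t)\big]^2 .
\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:reduce}.

\subsection{Recursive Partitioning}\label{subsec:part}

Two facts follow from counting examples of $\SA$. First, a node that is split holds at least $l$ examples, so its children hold at least $k$ each. Hence, if $k\le n$, the tree has at most $n/k$ leaves.

Second, give the root depth $0$ and let $q\ge1$ be an integer with
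\begin{equation}\label{eq:depth}
\alpha^q m\ge Kk .
\end{equation}
A node of depth less than $q$ holds at least $\alpha^{q-1}m\ge Kl$ examples. Some treatment has at least $l$ of them, so the node is split. Thus for each $r\le q$, every point $\x$ lies in a node $L_r(\x)$ of depth $r$, and $L(\x)\subseteq L_q(\x)$.

Let $\Z$ be the feature vector of an example picked uniformly from $\SA$, the pick being independent of the tree. The cell of $\Z$ shrinks geometrically.

\begin{lemma}\label{lem:train}
If \eqref{eq:depth} holds, then for each coordinate $j$,
\[
\E\,\diam_j(L_q(\Z))\le(1-\alpha\pi/d)^q .
\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:train}.

At small depths a test point does almost as well.

\begin{lemma}\label{lem:test}
If \eqref{eq:depth} holds and $\X\sim\mathrm{U}[0,1]^d$, then for each $j$,
\[
\E\,\diam_j(L_q(\X))\le\E\,\diam_j(L_q(\Z))+2^{-q}+\frac{2^{dq}}{\sqrt m}.
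\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:test}.

\subsection{Consistency of UCTS Trees}

The law of $(\X,T,Y)$ and the parameters $\rho$ and $\pi$ do not depend on $n$. The first three assumptions below are those of \cite{ZFS}.
\begin{itemize}
\item $\X$ is uniform on $[0,1]^d$.
\item $|Y|\le C_Y$.
\item Each $\mu(\cdot,t)$ is Lipschitz with constant $C_L$.
\item $k\to\infty$ and $k/n\to0$, with $\alpha$ fixed. More generally, $\alpha$ may vary with $n$, provided that $k\to\infty$ and
\begin{equation}\label{eq:alpha}
\frac{\alpha\ln(n/k)}{\ln(1/\alpha)}\longrightarrow\infty .
\end{equation}
For $\alpha$ fixed or bounded away from $0$, condition \eqref{eq:alpha} is equivalent to $k/n\to0$.
\end{itemize}

\begin{theorem}\label{thm}
Under these assumptions the UCTS rule $h_n$ is $L^2$ consistent, for any choice of $B$ and $\mathtt{mtry}$, fixed or varying with $n$.
\end{theorem}
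\noindent The proof is in Appendix~\ref{app:thm}.

Since $k/\ln n\to\infty$ implies $k\to\infty$, this contains Theorem~1 of \cite{ZFS}, with one point of interpretation. The wording there lets $\alpha$ vary with $n$ and does not state \eqref{eq:alpha}. However, the bound on leaf diameters used there tends to $0$ only when \eqref{eq:alpha} holds, and with no restriction on $\alpha$ the statement would be false.

To see the latter, take $l=n+1$ and $\alpha=n^{-1/2}$. Then $k\sim\sqrt n$ meets both growth conditions of \cite{ZFS}, but the root is never split, so $h_n(\X)$ is independent of $\X$. With two treatments whose responses are $X_1$ and $1-X_1$, we get $R_n=\int_0^{1/2}(1-2x)^2\,dx=1/6$ for all $n>4$.

\section{Conclusion}\label{sec:con}

The consistency of UCTS needs no control of individual leaves. Balanced splits contract the side lengths averaged over the training points, and the termination rule limits the number of leaves. These two facts give the theorem of \cite{ZFS} for any splitting score and for node sizes that grow arbitrarily slowly.

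\section{Appendices}

One observation is used twice. The division into $\SA$ and $\SE$ looks only at treatment labels, and $T$ is independent of the features. So, given the labels and the division, the examples are still independent, and one with label $t$ has the law of $(\X,Y)$ given $T=t$. In particular, its feature vector has the law of $\X$.

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

Put $e_t=\mu_n(\X,t)-\mu(\X,t)$, $u=h^*(\X)$ and $v=h_n(\X)$. Since $\mu_n(\X,u)\le\mu_n(\X,v)$,
\[
0\le\mu(\X,u)-\mu(\X,v)\le e_v-e_u ,
\]
and $(e_v-e_u)^2\le2\sum_te_t^2$. Each $e_t$ is an average of $B$ identically distributed tree errors. By convexity, $\E e_t^2$ is at most the mean squared error of one tree. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:train}}\label{app:train}

Let $r<q$. Condition on $\SA$, on the nodes of depth at most $r$, and on the node $\phi=L_r(\Z)$. Then $\Z$ is uniform on the examples in $\phi$ and independent of how $\phi$ is split.

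A split along $j$ cuts $\diam_j(\phi)$ into two lengths $a$ and $b$. The point $\Z$ enters each child with probability at most $1-\alpha$, so the expected new length is at most $(1-\alpha)(a+b)=(1-\alpha)\diam_j(\phi)$. Any other split leaves the length unchanged. The split is along $j$ with probability at least $\pi/d$, so
\[
\E\,\diam_j(L_{r+1}(\Z))\le\Big(1-\frac{\alpha\pi}{d}\Big)\,\E\,\diam_j(L_r(\Z)).
\]
The root has side length $1$, and the lemma follows. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

Write $g(\x)=\diam_j(L_q(\x))\in[0,1]$. Partition $[0,1]^d$ into a grid of $4^{dq}$ cubes $Q$ of side $4^{-q}$ and volume $\lambda=4^{-dq}$. Let $g_Q$ be the minimum of $g$ on $Q$, and let $\hat\lambda_Q$ be the fraction of $\SA$ that lies in $Q$.

The nodes of depth $q$ are produced by fewer than $2^q$ splits. Each split can divide only cubes in a single layer of the grid, and a layer has volume $4^{-q}$. So $g$ is constant on every cube outside a set of volume at most $2^{-q}$. Therefore
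\begin{align*}
\int g&\le2^{-q}+\sum_Qg_Q\,\lambda\\
&\le2^{-q}+\sum_Qg_Q\,\hat\lambda_Q+\sum_Q|\hat\lambda_Q-\lambda| .
\end{align*}
Take expectations. The left side becomes $\E g(\X)$. The first sum in the last line is at most the average of $g$ over $\SA$, whose expectation is $\E g(\Z)$. The grid does not depend on the data, so $\hat\lambda_Q$ has mean $\lambda$ and variance at most $\lambda/m$. Hence the second sum has expectation at most $4^{dq}\sqrt{\lambda/m}=2^{dq}/\sqrt m$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

By Lemma~\ref{lem:reduce} it suffices to consider one tree and one treatment $t$. Condition \eqref{eq:alpha} forces $k/n\to0$, so we may assume $k\le n$. Let $N$ be the number of examples in $\SE$ with treatment $t$, and let $\nu(L)$ be the number of these in a leaf $L$. Let $\mathcal{G}$ consist of the treatment labels, the division of the data, $\SA$, and the partition. Given $\mathcal{G}$, these $N$ examples are i.i.d.\ with uniform features.

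Fix a leaf $L$ and a point $\x\in L$, and condition on $\mathcal{G}$ and $\nu(L)$. If $\nu(L)\ge1$, then $\hat\mu(\x,t)$ averages $\nu(L)$ i.i.d.\ responses whose mean is the average of $\mu(\cdot,t)$ over $L$. Its variance is at most $C_Y^2/\nu(L)$, and its squared bias is at most $C_L^2\diam(L)^2\le C_L^2\sum_j\diam_j(L)$. If $\nu(L)=0$, its squared error is at most $4C_Y^2$. Combining the two cases and averaging,
\[
\E\big[\hat\mu(\X,t)-\mu(\X,t)\big]^2\le4C_Y^2\,I+C_L^2\sum_{j=1}^dJ_j ,
\]
where
\[
I=\E\,\frac1{\nu(L(\X))+1},\qquad J_j=\E\,\diam_j(L(\X)).
\]

\emph{The estimation term.} Given $\mathcal{G}$, the test point and the $N$ feature vectors are $N+1$ i.i.d.\ points. Give each of them the weight $1/s$, where $s$ is the number of these points in its leaf. The weight of $\X$ is $1/(\nu(L(\X))+1)$. The weights add up to the number of occupied leaves, which is at most $n/k$. By symmetry,
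\[
I\le\E\min\Big\{1,\ \frac{n}{k(N+1)}\Big\}.
\]
Now $N/n\to(1-\rho)p_t>0$ in probability and $k\to\infty$. So $I\to0$ by bounded convergence.

\emph{The approximation term.} Let $q$ be the largest integer with $\alpha^{2dq}m\ge Kk$, that is,
\[
q=\Big\lfloor\frac{\ln(m/(Kk))}{2d\ln(1/\alpha)}\Big\rfloor
=\frac{\ln(n/k)}{2d\ln(1/\alpha)}+O(1).
\]
By \eqref{eq:alpha}, $\alpha q\to\infty$. For large $n$ we thus have $q\ge1$, so \eqref{eq:depth} holds and $2^{dq}\le\alpha^{-dq}\le\sqrt{m/k}$. Since $L(\X)\subseteq L_q(\X)$, Lemmas~\ref{lem:train} and~\ref{lem:test} give
\[
J_j\le e^{-\alpha q\pi/d}+2^{-q}+k^{-1/2}\longrightarrow0 .
\]
Hence $R_n\to0$. \hfill$\square$

\end{document}
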